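# THE BRACKET ITERATION METHOD: SOLVING THE STOCHASTIC GENERALIZED TRANSPORTATION PROBLEM WITH POLYNOMIALLY MANY ONE-DIMENSIONAL EQUATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Qi's A-forest iteration method solves the stochastic generalized transportation problem (SGTP) in finitely many steps when the demand distributions are continuous. We give an exact method whose number of steps is bounded by a polynomial in the numbers of resources and products alone. The demands may have any distributions with finite means, and the transformation coefficients may be any real numbers. A step is an arithmetic operation or comparison on real numbers, a quantile evaluation, or the exact solution of a one-dimensional monotone equation. The equations have the form of those in the A-forest method, in some cases with an added term $\lambda/t$. With the corresponding operations, the bound holds for minimizing any finite separable convex function subject to finite bounds and linear inequalities with two variables each.

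## 1. Introduction

In 1956, Ferguson and Dantzig [7] studied the allocation of aircraft to routes under discrete random demands. Elmaghraby [6] treated continuous demands in 1960, by a method which solves systems of nonlinear equations. Their model is now called the **stochastic generalized transportation problem** (SGTP).

In 1984, Qi [15] proposed the A-forest iteration method, whose nonlinear work is confined to one-dimensional equations. His convergence theorem [15, Theorem 7.2] says that the method is finite if the distribution functions are continuous. The proof shows that no base A-forest is repeated, and so gives only an exponential bound. Later methods for the SGTP were given by Anholcer [2] [3].

Polynomial bounds are known in three neighbouring situations.

* *Approximate solutions.* Scaling methods apply to separable convex programs [11] and to concave generalized flows [19]. Their bounds depend on the accuracy and on the numerical data.
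* *Linear or quadratic costs.* Dadush, Koh, Natura, Olver and Végh [5] solved minimum-cost generalized flow in strongly polynomial time. A strongly polynomial algorithm for general linear programming was announced by OpenAI in 2026 and improved in [12]. Separable convex quadratic programs can be solved with a number of operations depending only on the integer constraint matrix [4].
* *Networks without gains.* Hochbaum and Queyranne [10] minimized a separable convex function under order constraints by minimum cuts and one-dimensional minimizations. Végh [20] solved separable convex flow problems with a strongly polynomial number of arithmetic operations and calls to certain oracles. This is the result closest to ours. It allows nonlinear costs on all arcs, but all transformation coefficients must equal 1.

We know of no earlier exact method for arbitrary distributions and arbitrary transformation coefficients with a bound polynomial in the dimensions. In this paper we give one. It replaces "finitely many" in Qi's theorem by "polynomially many", and it needs no continuity. As in [15], we work with real numbers and suppose that one-dimensional equations can be solved exactly. Some of our equations contain a term $\lambda/t$ which is absent from his. The method is a new one, and we prove nothing about the iteration count of the A-forest method itself.

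We use several known ideas: comparison of minimizers on a lattice [18], parametric search [13], Tardos's arc fixing [17], and the discovery of tight constraints from large flows [14] [20]. We measure variables by the width of a set of nearly optimal points, which is related to the max central path of [1].

In Section 2, we state the problem and the operations that we count. In Section 3, we introduce brackets. In Section 4, we show that problems in two variables supply the scales at which the cost functions should be approximated. In Section 5, we find a tight constraint by questions about a single variable. In Section 6, we give the two techniques, fixing and releasing, by which these questions are answered. Section 7 contains the algorithm and its convergence theorem. Section 8 treats discrete demands.

## 2. The Stochastic Generalized Transportation Problem and Its Dual

With $m$ resources, $n$ products and a set $S$ of available cells, the SGTP is

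$$\min \sum_{(i,j)\in S} c_{ij}x_{ij}+\sum_{j}\phi_j(w_j)\quad\text{s.t.}\quad \sum_j x_{ij}\le a_i,\quad \sum_i r_{ij}x_{ij}=w_j,\quad x\ge0. \tag{2.1}$$

Here $a_i>0$, the $c_{ij}$ and $r_{ij}$ are real, and
$$\phi_j(w)=q_j^+\,\mathbb E(w-\xi_j)^++q_j^-\,\mathbb E(\xi_j-w)^+,\qquad q_j:=q_j^++q_j^-\ge0 .$$
The demand $\xi_j$ has a finite mean and distribution function $F_j$. Thus $\phi_j$ is convex, with right derivative $q_jF_j-q_j^-$.

Let $\Omega=1+\sum_{(i,j)\in S}a_i|r_{ij}|$, so that $|w_j|<\Omega$ at every feasible point. Put
$$\psi_j(v)=\max_{|w|\le\Omega}\,(-vw-\phi_j(w)).$$
The set of maximizers is the interval $W_j(v)=-\partial\psi_j(v)$. For $q_j>0$ it consists of the quantiles of $F_j$ at level $(q_j^--v)/q_j$, truncated to $[-\Omega,\Omega]$. The dual of (2.1) is

$$\min\ \sum_i a_iu_i+\sum_j\psi_j(v_j)\quad\text{s.t.}\quad r_{ij}v_j-u_i\le c_{ij}\ \ ((i,j)\in S),\quad u\ge0. \tag{2.2}$$

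The constraints of (2.1) are linear, so (2.2) has an optimal solution and there is no duality gap. Every optimal solution has $-q_j^+\le v_j\le q_j^-$ and $u_i=\max(0,\max_j(r_{ij}v_j-c_{ij}))$. Hence we may add explicit finite bounds. Then (2.2) is a case of

$$\min\ h(p)=\sum_{j\in V}h_j(p_j)\quad\text{s.t.}\quad p\in L, \tag{2.3}$$

where each $h_j:\mathbf R\to\mathbf R$ is convex, and $L\neq\emptyset$ is given by finite bounds on all variables and by linear inequalities with two variables each.

**Definition 2.1** An **operation** for (2.3) is one of the following:

(a) an addition, subtraction, multiplication, division or comparison of real numbers;

(b) an evaluation of the one-sided derivatives $h_j'(t-)$ and $h_j'(t+)$;

(c) the determination of the least minimizer, on a compact interval, of
$$\sum_\nu h_{j_\nu}(\alpha_\nu t+\beta_\nu)+\kappa t-\lambda\log t. \tag{2.4}$$

The sum has at most $2|V|$ terms. Either the last term is absent, or $\lambda>0$ and the interval is $[0,t_1]$ with $t_1>0$.

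A procedure is **polynomial** if its number of operations is bounded by a polynomial in the numbers of variables and constraints. □

For the SGTP, (b) is a quantile evaluation, and (c) amounts to solving on an interval the monotone equation
$$\sum_\nu\alpha_\nu W_{j_\nu}(\alpha_\nu t+\beta_\nu)\ni\kappa-\lambda/t. \tag{2.5}$$
For $\lambda=0$ this has the form of equation (4.5) of [15].

**Theorem 2.2** ([5]) A linear program with at most two nonzero coefficients in each inequality can be solved, together with its dual, by a deterministic algorithm using polynomially many operations of type (a). □

We call (2.3) **monotone** if the two coefficients of every inequality have opposite signs. The next reduction is the doubling device of [9].

**Lemma 2.3** Problem (2.3) reduces to a monotone problem with twice as many variables and constraints.

**Proof** Take variables $p',p''$ and the objective $h(p')+h(-p'')$. Impose the bounds on both $p'$ and $-p''$. If an inequality in $(p_i,p_j)$ has coefficients of opposite signs, impose it on $(p_i',p_j')$ and on $(-p_i'',-p_j'')$. Otherwise impose it on $(p_i',-p_j'')$ and on $(-p_i'',p_j')$. The new problem is monotone.

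A feasible $p$ gives the feasible point $(p,-p)$, of value $2h(p)$. A feasible $(p',p'')$ gives $p=(p'-p'')/2\in L$, with $2h(p)\le h(p')+h(-p'')$. □

## 3. Monotone Problems and Brackets

Until Theorem 7.3 we consider a monotone problem (2.3), and we reuse the letters of (2.1) and (2.2). The elements of $V$ are called **nodes**. Each constraint $e$ is written $s_e(p)\ge0$. It is either a bound or an **arc** $e=(i,j)$, with
$$s_e(p)=c_e+\gamma_ep_i-p_j,\qquad\gamma_e>0.$$
Let the integer $N\ge2$ be at least the number of constraints, including the $2|V|$ bounds. We write $\operatorname{gap}(p)=h(p)-\min_Lh$.

The set $L$ is closed under the coordinatewise minimum $\wedge$ and maximum $\vee$. Every separable $f$ satisfies $f(p\wedge z)+f(p\vee z)=f(p)+f(z)$. The following is a special case of [18].

**Lemma 3.1** Let $f,\tilde f$ be separable, with $f-\tilde f$ nondecreasing. If $p$ minimizes $f$ and $\tilde p$ minimizes $\tilde f$ on $L$, then $p\wedge\tilde p$ minimizes $f$ and $p\vee\tilde p$ minimizes $\tilde f$.

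**Proof** We have $0\ge f(p)-f(p\wedge\tilde p)\ge\tilde f(p)-\tilde f(p\wedge\tilde p)=\tilde f(p\vee\tilde p)-\tilde f(\tilde p)\ge0$. □

In particular, a separable convex function has a least and a greatest minimizer on $L$. If it is piecewise linear with polynomially many pieces, both can be found by Theorem 2.2. We introduce one epigraph variable per node, solve the linear program, and then optimize $\sum p_j$ on its optimal face.

To **clip** $h_j$ to an interval is to replace its derivative by the nearest point of that interval. The clipped function agrees with $h_j$, up to a constant, on an interval, and is affine on either side. The break points within the bounds are found by operation (c). By treating the pieces separately, we can carry out any operation on clipped functions by polynomially many operations on the original ones.

### A. Rounded functions

Let $Y_j$ be a finite set of **samples**, with $\min Y_j\le h_j'\le\max Y_j$ everywhere. Define $\underline h_j$ and $\overline h_j$ by rounding $h_j'$ down and up to $Y_j$. These functions are convex and piecewise linear, and their break points are found by operation (c). Both $h-\underline h$ and $\overline h-h$ are nondecreasing. A **cell** is an interval whose ends are equal or consecutive samples.

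Suppose that $p^-\le p^+$ minimize $\overline h$ and $\underline h$ respectively on $L$. Let $d=p^+-p^-$. For $d_j>0$, define the two **end cells**
$$[a_j^-,b_j^-]=[\underline h_j'(p_j^-+),\ \overline h_j'(p_j^-+)],\qquad [a_j^+,b_j^+]=[\underline h_j'(p_j^+-),\ \overline h_j'(p_j^+-)].$$
Optimality along the segment from $p^-$ to $p^+$ gives $\sum a_j^+d_j\le0\le\sum b_j^-d_j$. Therefore
$$\sum_{j:\,d_j>0}(a_j^+-b_j^-)\,d_j\le0. \tag{3.1}$$

### B. Flows and brackets

For a vector $y$ indexed by the constraints, its **force** is $\sigma(y)=\sum_ey_e\nabla s_e$. A **flow** is a vector $x\ge0$. It **supports** $p\in L$ if $x_es_e(p)=0$ for all $e$. In that case $p$ minimizes $\sigma(x)\cdot z$ over $z\in L$. A point $p$ minimizes a finite convex function on $L$ if and only if it is supported by a flow whose force is a subgradient at $p$.

For the analysis, fix an optimal solution $p^*$ and such a flow $x^*$. Put $\sigma^*=\sigma(x^*)$. Then
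$$\operatorname{gap}(p)=\sum_jD_j(p_j)+\sum_ex_e^*s_e(p), \tag{3.2}$$
where $D_j(t)=h_j(t)-h_j(p_j^*)-\sigma_j^*(t-p_j^*)$ is convex and nonnegative. If $D_j\le g$ at two points $a<b$, the subgradient inequality gives
$$|\tau-\sigma_j^*|\,(b-a)\le2g\qquad\text{for all }\tau\in\partial h_j((a+b)/2). \tag{3.3}$$

**Definition 3.2** A **bracket** is a triple $(l,u,g)$ with $l,u\in L$ and $g>0$, such that every optimal solution lies between $l$ and $u$, and $\operatorname{gap}(l),\operatorname{gap}(u)\le g$. Its **label** is $\mu=(u-l)/g$.

To **install** a bracket with $\mu>0$, we replace the bounds of $L$ by $l$ and $u$, choose $\sigma_j\in\partial h_j((l_j+u_j)/2)$, and clip each current function $h_j$ to
$$[\sigma_j-3/\mu_j,\ \sigma_j+3/\mu_j]. \tag{3.4}$$
□

By (3.3),
$$|\sigma_j-\sigma_j^*|\,\mu_j\le2. \tag{3.5}$$
Thus $\sigma_j^*$ is interior to (3.4), and clipping does not change the set of points at which $\sigma_j^*$ is a subgradient. A bound which is tight at $p^*$ is not moved. Hence installation preserves $x^*$ and the set of optimal solutions. By (3.2), it does not increase the gap of any remaining point.

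Suppose a bracket is installed. Define
$$\Lambda(y)=\sum_e|y_e|\,|\nabla s_e\cdot\mu|,\qquad \nu_e(\mu)=\sum_j|(\nabla s_e)_j|\,\mu_j .$$
When flow at node $j$ is valued at $\mu_j$ per unit, $\Lambda$ measures the failure of conservation.

**Lemma 3.3** If a flow $x$ supports a point of $L$ and $|\sigma_j(x)-\sigma_j^*|\mu_j\le\rho$ for all $j$, then $\Lambda(x)\le2+N\rho$. In particular, $\Lambda(x^*)\le2$.

**Proof** Let $x$ support $p$. We have $g|\nabla s_e\cdot\mu|\le s_e(l)+s_e(u)$ and $|l_j+u_j-2p_j|\le g\mu_j$. Since $\sigma^*\cdot p\ge\sigma^*\cdot p^*$,
$$g\Lambda(x)\le\sigma(x)\cdot(l+u-2p)\le\sigma^*\cdot(l+u-2p^*)+N\rho g\le(2+N\rho)g.\qquad□$$

**Lemma 3.4** Every vector indexed by the constraints is a sum of pieces $y$, with no cancellation of signs in any entry or in any force. Each piece either has nonzero force at no more than one node, or is a **path piece**. A path piece has nonzero force at exactly two nodes $j,k$, and with either naming of these nodes,
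$$|\sigma_k(y)|\mu_k\le|\sigma_j(y)|\mu_j+\Lambda(y),\qquad |y_e|\nu_e(\mu)\le2\big(|\sigma_j(y)|\mu_j+\Lambda(y)\big)\ \text{ for all }e. \tag{3.6}$$

**Proof** The pairs $(y,\sigma(y))$ form the kernel of a matrix whose columns are the $\nabla s_e$ and the negative unit vectors. Every vector of a subspace is a sum, without cancellation, of vectors of the subspace with minimal support [16].

A minimal support is connected. If it meets $r$ nodes, it has at most $r+1$ columns, of which at least $r-1$ are arcs. So at most two forces are nonzero. If two are nonzero, the other columns are the arcs of a tree with no leaves except $j$ and $k$. This tree is a path.

Follow the numbers $|y_e(\nabla s_e)_i|\mu_i$ along the path. The first is $|\sigma_j(y)|\mu_j$ and the last is $|\sigma_k(y)|\mu_k$. They agree on the two sides of an inner node. Across an arc $e$ they change by $|y_e||\nabla s_e\cdot\mu|$. This gives (3.6). □

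## 4. Minimization on Pairs of Nodes

The derivatives $h_j'$ may vary over arbitrarily many orders of magnitude. We show here how to choose polynomially many useful samples.

Let $\underline p$ and $\overline p$ be the least and greatest points of $L$. For $t\in[\underline p_j,\overline p_j]$, let $f_j(t)$ be the greatest point of $\{p\in L:p_j\le t\}$. Its coordinates $f_{jk}(t)$ are concave, nondecreasing and piecewise linear, and $f_{jj}(t)=t$. Let $\hat h_k$ be $h_k$ clipped to $(-\infty,0]$. For $k\ne j$, the **pair problem** is the convex problem
$$\min\ h_j(t)+\hat h_k(f_{jk}(t)),\qquad \underline p_j\le t\le\overline p_j. \tag{4.1}$$

**Lemma 4.1** There is a polynomial procedure for (4.1).

**Proof** Start from $\overline p$ with its $j$th coordinate replaced by $t$. Make $|V|$ passes through the arcs $e=(i,i')$, each time setting $z_{i'}:=\min(z_{i'},c_e+\gamma_ez_i)$. We claim that the result is $f_j(t)$.

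All iterates are at least $f_j(t)$. Let $X$ be the set of nodes reachable from $j$ by arcs tight at $f_j(t)$. On $X$ the passes attain $f_j(t)$. Outside $X$ we have $f_j(t)=\overline p$. Indeed, the arcs leaving $X$ are slack, so we could otherwise move all coordinates outside $X$ slightly towards $\overline p$ and remain feasible. This proves the claim.

Now use parametric search [13]. Make the passes with affine functions of $t$, keeping an interval which contains a minimizer of (4.1). When two functions to be compared cross at an interior point $\theta$, compute the right derivative of (4.1) at $\theta$. This needs only the passes for $\theta$ plus an infinitesimal, and operation (b). Its sign tells us which side of $\theta$ to keep. At the end $f_{jk}$ is affine on the interval, and operation (c) finishes the work. □

**Theorem 4.2 (Sampling)** Suppose finite lower and upper bounds for each $h_j'$ are known, and let $1/\varepsilon$ be a positive integer. With a number of operations polynomial in $N$ and $1/\varepsilon$, we can find $r^-\le r^+$ in $L$ and $M\ge0$ with the following properties, where $d=r^+-r^-$.

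(a) Some optimal solution lies between $r^-$ and $r^+$, and $\operatorname{gap}(r^\pm)\le2N\varepsilon M$.

(b) If $d_j>0$, then $(h_j'(r_j^+-)-h_j'(r_j^-+))\,d_j\le2N\varepsilon M$.

(c) If $M>0$, there is a node $k$ with $d_k>0$ such that $|\tau|d_k\ge M-2N\varepsilon M$ for all $\tau\in\partial h_k((r_k^-+r_k^+)/2)$.

**Proof** Solve all pair problems. If $\bar t$ is the solution found for $(j,k)$, call $h_j'(\bar t\pm)$ **seeds** of $j$, and $h_k'(f_{jk}(\bar t)\pm)$ seeds of $k$. Do the same for the monotone problem obtained by the reflection $p\mapsto-p$. Let $Y_j$ consist of $0$, the two bounds for $h_j'$, and the numbers
$$i\varepsilon|y|,\qquad i\in\mathbf Z,\ |i|\le N/\varepsilon,\ y\text{ a seed of }j .$$

Let $r^+$ be the least minimizer of $\underline h$. Let $r^-$ be the meet of $r^+$ with the greatest minimizer of $\overline h$. By Lemma 3.1, $r^-$ is the greatest minimizer of $\overline h$ below $r^+$, and $r^-\vee(p\wedge r^+)$ is optimal whenever $p$ is optimal.

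Take the end cells for $r^-,r^+$. For $d_j>0$ put $M_j=\max(|a_j^-|,|b_j^+|)$. Let $M=\max M_jd_j$, with $M=0$ if $d=0$. We claim:
$$\text{each end cell of }j\text{ has length at most }\varepsilon M/d_j. \tag{4.2}$$

This is clear if $M_j=0$. Suppose $M_j=b_j^+>0$. Then $a_j^+\ge0$, because $0$ is a sample. For small $\eta>0$, the feasible point $r^+\wedge f_j(r_j^+-\eta)$ lies between $r^-$ and $r^+$. Its $k$th coordinate is $r_k^+-\pi_k\eta$, where $\pi_k\ge0$ and $\pi_j=1$. If $\pi_k>0$, then $f_{jk}(r_j^+)=r_k^+$ and $f_{jk}'(r_j^+-)=\pi_k$. In that case concavity and $r_k^-\le f_{jk}(r_j^-)$ give
$$d_k\ge\pi_kd_j. \tag{4.3}$$
Since $r^+$ is the least minimizer, $\sum_{\pi_k>0}\pi_ka_k^+<0$. Hence some $k\ne j$ with $\pi_k>0$ has
$$-\pi_ka_k^+>a_j^+/N\ge0 .$$
Let $\bar t$ be the solution of the pair problem $(j,k)$, and write $f=f_{jk}$.

*Case 1: $\bar t<r_j^+$.* Put $y=h_j'(\bar t+)$ and $y'=h_k'(f(\bar t)+)$. These are samples, and $f(\bar t)<r_k^+$. So $y\le a_j^+$ and $y'\le a_k^+<0$. By the optimality of $\bar t$ and the concavity of $f$,
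$$y\ge-f'(\bar t+)\,y'\ge-\pi_ka_k^+>a_j^+/N .$$
Thus the sample $Ny$ exceeds $a_j^+$, and so $M_j\le Ny$. Both end cells lie in $[-Ny,Ny]$. Their lengths are at most $\varepsilon y\le\varepsilon M_j\le\varepsilon M/d_j$.

*Case 2: $\bar t\ge r_j^+$.* Put $y=h_j'(\bar t-)$. This is a sample, so $y\ge b_j^+=M_j$. Both end cells therefore have length at most $\varepsilon y$. By the optimality of $\bar t$ and the convexity of $\hat h_k\circ f$,
$$y\le-(\hat h_k\circ f)'(\bar t-)\le-(\hat h_k\circ f)'(r_j^+-)\le\pi_kM_k .$$
By (4.3), $yd_j\le M_kd_k\le M$.

If $M_j=-a_j^->0$, we use the reflected argument. It applies because $r^-$ is the greatest minimizer of $\overline h$ below $r^+$. This proves (4.2).

Adding the lengths of the end cells to (3.1), we obtain
$$\sum_{d_j>0}(b_j^+-a_j^-)\,d_j\le2N\varepsilon M. \tag{4.4}$$
On $(r_j^-,r_j^+)$, the derivatives of $h_j$, $\underline h_j$ and $\overline h_j$ lie in $[a_j^-,b_j^+]$. This gives (b) and (c). It also shows that $h-\underline h$ and $\overline h-h$ vary by at most $2N\varepsilon M$ on the box $[r^-,r^+]$. That box contains an optimal solution, so (a) follows. □

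## 5. Searching at a Heavy Node

Put $K=200N^4$ and $\delta=1/(7N^3)$. For an installed bracket, we call node $k$ **heavy** if $|\sigma_k|\mu_k\ge K$.

A heavy node must have a tight arc. Which arc is tight may depend on $p_k^*$, because a loop whose gain is close to 1 can be profitable in one direction or the other. We show that a tight arc can be identified from $p_k^*$ alone.

Consider a set $H$ of at most $N$ arcs on $V$, all with $|\gamma_e-1|\le\delta$. Fix a capacity $U>0$ and a vector $\beta$. A **pure flow** is a vector $y\in[0,U]^H$ whose outflow minus inflow, computed without gains, is $\beta$. We call $\beta$ **generic** if its sum over a nonempty subset of $V\setminus\{k\}$ is never an integer multiple of $U$. In that case the arcs with $0<y_e<U$ connect $V$, for every pure flow $y$.

An **equilibrium** is a pure flow $y$ with a point $p\in\mathbf R^V$ such that, for $e\in H$,
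$$s_e(p)>0\Rightarrow y_e=0,\qquad s_e(p)<0\Rightarrow y_e=U. \tag{5.1}$$

**Lemma 5.1** Let $\beta$ be generic, and let a pure flow be given. There is a polynomial procedure which, for any real $t$, finds an equilibrium with $p_k=t$. Numbers depending on $t$ are only added, compared, and multiplied by constants. The resulting $y$ depends on $t$ only through the outcomes of comparisons.

**Proof** We adapt the arc fixing of [17]. Choose a spanning tree of $H$. Let $p^0$ be the point with $p_k^0=t$ at which all tree arcs are tight. Put $\kappa_e=s_e(p^0)$ and $C=\max|\kappa_e|$. If $C=0$, return $p^0$ and the given flow.

Otherwise, solve the ordinary minimum-cost flow problem with costs $\kappa$ by minimum-mean cycle cancelling [8]. This algorithm is strongly polynomial and uses the costs only in the permitted ways. We obtain a pure flow $\bar y$ and potentials $\bar\zeta$ with $\bar\zeta_k=0$. The reduced costs $\bar\kappa_e=\kappa_e+\bar\zeta_i-\bar\zeta_j$ satisfy (5.1) with $\bar y$, in place of $s_e(p)$. The arcs of zero reduced cost connect $V$, so $\|\bar\zeta\|_\infty\le NC$.

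The fundamental cycle of an arc with $|\kappa_e|=C$ has signed cost $\pm C$. Hence some arc $e_0$ has $|\bar\kappa_{e_0}|\ge C/N$. Fix its flow at $\bar y_{e_0}\in\{0,U\}$, delete it, and adjust $\beta$, which stays generic. By recursion, find an equilibrium $(y,p)$ for the remaining arcs. It suffices to prove that $s_{e_0}(p)$ has the sign of $\bar\kappa_{e_0}$.

Put $\zeta=p-p^0$, $\chi=\zeta-\bar\zeta$ and $\rho=\delta\|\zeta\|_\infty$. For every $e=(i,j)\in H$,
$$|s_e(p)-\bar\kappa_e-(\chi_i-\chi_j)|\le\rho. \tag{5.2}$$
Suppose $\|\chi\|_\infty>N\rho$. Since $\chi_k=0$, there is a nonempty proper subset $X$ of $V$ with $\chi_i-\chi_j>\rho$ for all $i\in X$, $j\notin X$. A remaining arc leaving $X$ has $s_e(p)>\bar\kappa_e$, and hence $y_e\le\bar y_e$. Similarly, one entering $X$ has $y_e\ge\bar y_e$. Some crossing arc has $0<\bar y_e<U$, and for this arc the inequality is strict. This is impossible, since $y$ and $\bar y$ have the same net outflow from $X$.

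Thus $\|\chi\|_\infty\le N\rho$. It follows that $\|\zeta\|_\infty\le NC+N\delta\|\zeta\|_\infty$, so $\|\zeta\|_\infty\le2NC$. By (5.2),
$$|s_{e_0}(p)-\bar\kappa_{e_0}|\le(2N+1)\rho\le6N^2\delta C<C/N .$$
The recursion has depth at most $N$. □

A **question** at $k$ is a real number $m_k$. An **answer** is a true one of the statements $p_k^*\le m_k$ and $p_k^*\ge m_k$.

**Theorem 5.2 (Searching)** If $k$ is heavy, there is a polynomial procedure which asks successive questions at $k$ and then names an arc that is tight at $p^*$. The number of questions is at most $\Delta$, an integer given by a fixed polynomial in $N$.

**Proof** Rescale the variables, the objective and the constraints so that $l=0$, $u=\mathbf 1$ and $g=1$. This changes neither $\sigma_j\mu_j$ nor $\Lambda(x^*)$, and now $\mu=\mathbf 1$.

Call an arc **thin** if $|\gamma_e-1|\le\delta$. Let $\beta^*$ be the outflow minus inflow of $x^*$ on the thin arcs, computed without gains. Every other arc has $\gamma_e+1\le(3/\delta)|\gamma_e-1|$. Therefore $\|\beta^*-\sigma^*\|_1\le(3/\delta)\Lambda(x^*)\le42N^3$. By (3.5),
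$$\|\beta^*-\sigma\|_1\le43N^3 .$$

Let $H$ consist of the thin arcs and, for each $j\neq k$, artificial arcs $(j,k)$ and $(k,j)$ with $\gamma_e=1$ and $c_e=2$. The artificial arcs are slack at $p^*$. Put
$$U=\|\sigma\|_1+43N^3,\qquad\beta_j=\sigma_j+\omega\ \ (j\ne k),\qquad\beta_k=-\sum_{j\ne k}\beta_j .$$
Here $\omega$ is a positive infinitesimal. Flow values are only added, subtracted and compared, so we store them as pairs in lexicographic order. Then $\beta$ is generic, and the artificial arcs carry a pure flow. Since $\sum\beta_j^*=0$, we have
$$\|\beta-\beta^*\|_1\le87N^3,\qquad|\beta_k|\ge K-44N^3>87N^4. \tag{5.3}$$

Run Lemma 5.1 with a symbolic $t$, keeping a closed interval $I\ni p_k^*$, initially $[0,1]$. Each comparison asks for the sign of an affine function of $t$. If that sign is constant in the interior of $I$, we use it. Otherwise we ask a question at the zero of the function, and shrink $I$ according to the answer. We end with a pure flow $y$ and an affine function $p(t)$ which form an equilibrium in the interior of $I$. By continuity, $(y,p)$ is an equilibrium for $p=p(p_k^*)$.

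By (5.3), some arc $e$ incident with $k$ has $y_e>87N^3$. We name this arc.

To see that it is tight, cancel the directed cycles in the restriction of $x^*$ to the thin arcs, ignoring gains. We obtain $y^*\in[0,U]^H$ with net outflow $\beta^*$, positive only on arcs tight at $p^*$. Let $X$ be either $\{j:p_j>p_j^*\}$ or $\{j:p_j\ge p_j^*\}$.

An arc $e'$ leaving $X$ has $s_{e'}(p)>s_{e'}(p^*)\ge0$, so $y_{e'}=0\le y^*_{e'}$. An arc $e'$ entering $X$ has $s_{e'}(p)<s_{e'}(p^*)$, so $y^*_{e'}=0$ or $y_{e'}=U$. In both cases $y_{e'}\ge y^*_{e'}$. Summing $\beta^*-\beta$ over $X$, we see that $|y_{e'}-y^*_{e'}|\le87N^3$ on every crossing arc.

If $e$ crosses one of these two cuts, then $y_e^*>0$, and $e$ is tight at $p^*$. Otherwise $p$ and $p^*$ agree at both ends of $e$, because they agree at $k$. Then $0\le s_e(p^*)=s_e(p)\le0$. In either case $e$ is tight at $p^*$, and so it is not artificial. □

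## 6. Fixing and Releasing

Suppose a bracket is installed. Let $J$ be a set of nodes containing all heavy nodes, and suppose each $j\in J$ has an open question $m_j$. We shall fix the variables of $J$, apply Theorem 4.2 to the others, and then release the fixed variables.

The values $m_j$ need not be compatible with one another. We therefore take a minimizer $q$ on $L$ of
$$\Phi(p)=\sum_{j\in J}\Big(\sigma_jp_j+\frac{2NK}{\mu_j}\,|p_j-m_j|\Big), \tag{6.1}$$
and put $L_q=\{p\in L:p_j=q_j\text{ for }j\in J\}$. Gaps always refer to $L$ unless we say otherwise.

### A. Releasing

Suppose we are given $G>0$ and points $r^-\le r^+$ in $L_q$ such that a minimizer $r^*$ of $h$ on $L_q$ lies between them, and
$$(h_j'(r_j^+-)-h_j'(r_j^-+))(r_j^+-r_j^-)\le G\qquad\text{for all }j. \tag{6.2}$$

We choose new samples. Put into $Y_j$ the ends of (3.4) and the one-sided derivatives of $h_j$ at $r_j^-$ and at $r_j^+$.

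If $r_j^+<u_j$, let $\tau=h_j'(r_j^++)$, and let $w_j^+>0$ minimize
$$h_j(r_j^++t)-\tau t-(N+2)G\log t\qquad\text{on }[0,u_j-r_j^+].$$
Put $y=(N+2)G/w_j^+$, and add the samples $\tau+y/(N+2)$ and $\tau+y$. Then $h_j'\le\tau+y$ to the left of $r_j^++w_j^+$. Unless this point is $u_j$, we also have $h_j'\ge\tau+y$ to its right. If $r_j^+=u_j$, put $w_j^+=0$.

Define $w_j^-$ and two more samples symmetrically, to the left of $r_j^-$. Let $Q$ be the box $[r^--w^-,\ r^++w^+]$.

With these samples, let $p^-$ be the least minimizer of $\overline h$ on $L$, and $p^+$ the greatest minimizer of $\underline h$ on $L$. By Lemma 3.1, every optimal solution lies between them. Hence we obtain an answer to some question unless
$$p_j^-<m_j<p_j^+\qquad\text{for all }j\in J. \tag{6.3}$$

**Lemma 6.1** If (6.3) holds, then $p_j^-\le q_j\le p_j^+$ for $j\in J$, and $p^-\le r^*\le p^+$.

**Proof** By symmetry, we prove only the upper inequalities. The point $p^+$ is supported by a flow $x$ whose forces lie in the intervals (3.4). By (3.5) and Lemma 3.3, $\Lambda(x)\le2+5N$.

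Decompose $x$ by Lemma 3.4, and discard all pieces with nonzero force outside $J$. The remaining flow $x'$ supports $p^+$ and has zero force outside $J$. Outside $J$ we have $|\sigma_j(x)|\mu_j\le K+3$. So (3.6) gives, for $j\in J$,
$$|\sigma_j(x')-\sigma_j|\,\mu_j\le3+N(K+3)+2+5N<2NK .$$
If $q_j>p_j^+$ for some $j\in J$, then by (6.3),
$$\Phi(q)-\Phi(q\wedge p^+)=\sum_{j\in J}\Big(\sigma_j+\frac{2NK}{\mu_j}\Big)(q_j-p_j^+)^+>\sigma(x')\cdot(q\vee p^+-p^+)\ge0 .$$
This contradicts the choice of $q$.

It follows that $r^*\wedge p^+\in L_q$. Therefore
$$\underline h(r^*\vee p^+)-\underline h(p^+)=\underline h(r^*)-\underline h(r^*\wedge p^+)\le h(r^*)-h(r^*\wedge p^+)\le0 .$$
Since $p^+$ is the greatest minimizer, $r^*\le p^+$. □

**Theorem 6.2 (Releasing)** Suppose (6.3) holds, and put $E=7N^2G$. Then $p^\pm\in Q$, the triple $(p^-,p^+,E)$ is a bracket, and
$$\big|\operatorname{gap}(p)-(\underline h(p)-\underline h(p^+))\big|\le E\qquad\text{for }p\in L\cap Q. \tag{6.4}$$

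**Proof** We first show that each term of (3.1) is at least $-G$. Suppose $a_j^+<b_j^-$. Then these are consecutive samples, and all one-sided derivatives of $h_j$ on $(p_j^-,p_j^+)$ lie strictly between them. Hence neither $r_j^-$ nor $r_j^+$ is in this open interval. Its closure contains $r_j^*$, by Lemma 6.1. There are three possibilities.

* If $[p_j^-,p_j^+]\subseteq[r_j^-,r_j^+]$, the bound follows from (6.2).
* If $p_j^-=r_j^+$, then $a_j^+=\tau$, $b_j^-\le\tau+y/(N+2)$ and $d_j\le w_j^+$. So $(b_j^--a_j^+)d_j\le G$.
* The case $p_j^+=r_j^-$ is symmetric.

By (3.1), each term is therefore at most $NG$.

Suppose $p_j^+>r_j^++w_j^+$. Then $a_j^+\ge\tau+y$. Since $p_j^-\le r_j^*\le r_j^+$, we also have $b_j^-\le\tau+y/(N+2)$ and $d_j>w_j^+$. The term of $j$ then exceeds $(N+1)G$, a contradiction. With the symmetric argument, this proves $p^\pm\in Q$.

The integral of $\overline h_j'-\underline h_j'$ is at most $G$ over $[r_j^-,r_j^+]$, and at most $(N+2)G$ over each of the two added intervals. Thus $h-\underline h$ and $\overline h-h$ vary on $Q$ by at most $N(2N+5)G\le E$. Since $Q$ contains $p^-$, $p^*$ and $p^+$, the remaining assertions follow. □

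### B. The cost of fixing

Put $B=13N^2K$. We call a constraint $e$ **loaded** if $x_e^*\nu_e(\mu)\ge2B$. The algorithm does not need to know which constraints are loaded.

**Theorem 6.3 (Fixing)** Suppose (6.3) holds, and let $\mu^1=(p^+-p^-)/E$. Then
$$\operatorname{gap}(r^*)\le E\Big(6+\sum_{e\text{ not loaded}}x_e^*\nu_e(\mu^1)\Big). \tag{6.5}$$

**Proof** Let $z=(q\vee p^-)\wedge p^+$. By Lemma 6.1, $z\in L_q$. So it suffices to bound $\operatorname{gap}(z)$, and we use (3.2). By convexity,
$$\sum_jD_j(z_j)\le\sum_j\big(D_j(p_j^-)+D_j(p_j^+)\big)\le2E .$$
If $x_e^*>0$, then $s_e(z)=s_e(z)-s_e(p^*)\le E\nu_e(\mu^1)$. This accounts for the constraints which are not loaded. It remains to show that the loaded ones contribute at most $4E$.

The point $z$ minimizes $\Phi$ on $L$. So it is supported by a flow $x$ with $\sigma(x)\in\partial\Phi(z)$. For all $j$, whether in $J$ or not, $|\sigma_j(x)-\sigma_j^*|\mu_j\le3NK$. By Lemma 3.3, $\Lambda(x^*-x)\le4+3N^2K$. Decompose $x^*-x$ by Lemma 3.4. By (3.6), for every $e$,
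$$\sum_{\text{path pieces }y}|y_e|\,\nu_e(\mu)\le2(6N^2K+4)\le B .$$

If $s_e(z)>0$, then $x_e=0$, and all pieces have $y_e\ge0$. If $e$ is also loaded, the pieces other than path pieces carry at least half of $x_e^*$. Hence
$$\sum_{e\text{ loaded}}x_e^*s_e(z)\le2\sum_{\text{other pieces }y}\ \sum_ey_es_e(z). \tag{6.6}$$

For such a piece, the affine function $\sum_ey_es_e(\cdot)$ has gradient $\sigma(y)$. So it depends on at most one coordinate. Its value at $z$ is at most the larger of its values at $p^-$ and $p^+$, and hence at most $\sum_ey_e^+(s_e(p^-)+s_e(p^+))$. Finally, $\sum_yy_e^+\le x_e^*$. By (3.2), the right side of (6.6) is at most $2(\operatorname{gap}(p^-)+\operatorname{gap}(p^+))\le4E$. □

## 7. The Bracket Iteration Algorithm

We use the following constants:
$$R=N(\Delta+2)+1,\qquad T=6+16NB(R+2),$$
$$1/\varepsilon=14N^3(T+4)\big((R+2)(K+2)+3\big).$$
Each of $R$, $T$ and $1/\varepsilon$ is an integer bounded by a polynomial in $N$.

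**Algorithm 7.1 (Bracket Iteration Algorithm)**

(1) Find the least and greatest points $l,u$ of $L$. Eliminate the variables with $l_j=u_j$, and stop if none remains. Install $(l,u,g)$, where
$$g=1+\sum_j\max\big(|h_j'(l_j+)|,|h_j'(u_j-)|\big)(u_j-l_j).$$
Put $J=\emptyset$.

(2) Add to $J$ each heavy node not already in it, and start the search of Theorem 5.2 for that node. Each search keeps the data with which it was started. Run every search until it has an open question or names an arc.

If an arc $e=(i,j)$ is named, return to the problem as it was just before the installation in Step 1. Substitute $p_j=c_e+\gamma_ep_i$, and go to Step 1.

(3) Find $q$ from (6.1). Apply Theorem 4.2 on $L_q$ to obtain $r^\pm$ and $M$. If $M>0$, put $G=2N\varepsilon M$.

If $M=0$, minimize the directional derivative $h'(r^-;p-r^-)$ over $p\in L$. If the minimum is zero, stop: $r^-$ is optimal. Otherwise let $\bar p$ be a minimizer, and let $t_0$ be the least minimizer of $\varphi(t)=h(r^-+t(\bar p-r^-))$ on $[0,1]$. Put
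$$G_0=\tfrac{t_0}{2}\,\big|\varphi'(\tfrac{t_0}{2}+)\big|,\qquad G=G_0/(8N^2T).$$

(4) Compute $p^\pm$ as in Section 6. If (6.3) fails, give the resulting answer to the corresponding search, and go to Step 2.

(5) Let $E=7N^2G$, $l^2=r^-\wedge p^-$, $u^2=r^+\vee p^+$, and
$$g_2=\max\big(\underline h(l^2),\underline h(u^2)\big)-\underline h(p^+)+E,$$
with $\underline h$ from Step 4. Form the convex combination of the triples $(l,u,g)$, $(p^-,p^+,E)$ and $(l^2,u^2,g_2)$, with weights proportional to $R/g$, $1/E$ and $1/g_2$. Install it, and go to Step 2. □

On stopping, we recover the eliminated variables by back substitution.

**Theorem 7.2 (Convergence Theorem)** Algorithm 7.1 finds an optimal solution of a monotone problem (2.3) with polynomially many operations of Definition 2.1. Hence every problem (2.3) can be solved exactly with polynomially many such operations.

**Proof** Call the work from one execution of Step 1 to the next a **stage**. Call one pass through Steps 3 and 4, with Step 5 if it is reached, a **round**. The choice of $p^*$ and $x^*$ stays fixed throughout a stage.

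*Correctness.* The triple of Step 1 is a bracket. If $M=0$ in Step 3, then $r^-$ minimizes $h$ on $L_q$. If we do not stop there, then $t_0>0$ and
$$0<G_0\le\varphi(0)-\varphi(t_0/2)\le\operatorname{gap}(r^-)=\operatorname{gap}(r^*). \tag{7.1}$$
So in both cases $G>0$, and Theorem 4.2 supplies $r^*$ and (6.2).

In Step 5 all three triples are brackets, by Theorem 6.2. Their convex combination is therefore a bracket. Writing $\mu^2=(u^2-l^2)/g_2$, its label is
$$\mu'=\frac{R\mu+\mu^1+\mu^2}{R+2}>0. \tag{7.2}$$

Installation preserves the optimal solutions, and all answers are true. So a named arc is tight at $p^*$, and the substitution preserves the optimal value. It gives a monotone problem with fewer variables and no more constraints. There are at most $N$ stages.

*Progress in a round.* We claim that every completed round has one of the following outcomes.

(i) A question is answered.

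(ii) Some constraint $e$ which was not loaded satisfies $x_e^*\nu_e(\mu')\ge16B$.

(iii) Some node outside $J$ is heavy for the new bracket.

Suppose that (i) and (ii) fail. By (7.2), every constraint which is not loaded has $x_e^*\nu_e(\mu^1)<16B(R+2)$. By Theorem 6.3,
$$\operatorname{gap}(r^*)\le TE .$$
If $M=0$, then $TE=7G_0/8$, contrary to (7.1). So $M>0$.

Theorem 4.2(a), applied on $L_q$, gives $\operatorname{gap}(r^\pm)\le TE+G\le(T+1)E$. By separability, the gap of a meet or a join is at most the sum of the two gaps. So $l^2$ and $u^2$ have gap at most $(T+2)E$. By (6.4),
$$G\le g_2\le(T+4)E=14N^3(T+4)\,\varepsilon M .$$

Take $k$ and $\tau$ from Theorem 4.2(c), and put $d_k=r_k^+-r_k^->0$. Then $k\notin J$. We have $D_k\le g_2$ on $[l_k^2,u_k^2]$, which contains $r_k^\pm$. By (3.3),
$$|\sigma_k^*|d_k\ge|\tau|d_k-2g_2\ge M-3g_2 .$$
By the choice of $\varepsilon$,
$$|\sigma_k^*|\mu_k^2\ge M/g_2-3\ge(R+2)(K+2).$$
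Now (7.2) gives $|\sigma_k^*|\mu_k'\ge K+2$. By (3.5), $k$ is heavy for the new bracket. This proves the claim.

*The number of rounds.* Suppose a stage has $R$ completed rounds, and consider its first $R$. Each node starts at most one search, so (i) occurs at most $N\Delta$ times and (iii) at most $N$ times.

By (7.2), during these rounds each coordinate of the label remains at least $(R/(R+2))^R>1/8$ times any earlier value. So a constraint for which (ii) has occurred remains loaded. Thus (ii) occurs at most $N$ times. The total is at most $N(\Delta+2)<R$, a contradiction.

*The number of operations.* Each search and each round is polynomial, by Theorems 2.2, 4.2 and 5.2. After substitutions, each cost function is a sum of original functions with affine arguments, and each original function occurs at most once. Repeated clipping within a stage is a single clipping to an intersection of intervals. Hence each operation on the current functions needs only polynomially many operations on the original ones.

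The last assertion follows from Lemma 2.3. □

**Theorem 7.3** Consider the SGTP (2.1), with $a_i>0$, $q_j^++q_j^-\ge0$, real $c_{ij}$ and $r_{ij}$, and demands with finite means. An optimal A-forest triple in the sense of [15], together with optimal multipliers, can be found deterministically with a number of arithmetic operations, comparisons, quantile evaluations and exact solutions of equations (2.5) which is bounded by a polynomial in $m$ and $n$ alone.

**Proof** Solve (2.2) by Theorem 7.2, obtaining $(u,v)$. A feasible $(x,w)$ is optimal for (2.1) if and only if
$$w_j\in W_j(v_j),\qquad x_{ij}(c_{ij}+u_i-r_{ij}v_j)=0,\qquad u_i\Big(a_i-\sum_jx_{ij}\Big)=0$$
for all indices. With $(u,v)$ known, this is a feasible linear system. After slack variables are added, it has at most two nonzero coefficients in each column. Theorem 2.2 solves it.

Now fix $w$. By Gaussian elimination, reduce $x$ to a basic solution without enlarging its support, including the slack variables. The optimality conditions still hold, and the graph of this basic solution is an A-forest, as in [15, Lemma 3.5 and Theorem 3.6]. □

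## 8. Discrete Demands

The discrete demands of Ferguson and Dantzig are not covered by the convergence theorem of [15]. For them, all our operations can be carried out by arithmetic.

**Corollary 8.1** In Theorem 7.3, suppose each demand takes at most $\ell\ge2$ values. Suppose the sorted values and their cumulative probabilities are stored in tables with random access. Then the SGTP can be solved exactly with at most $P(m,n)\log^2\ell$ arithmetic operations, comparisons and table look-ups, for a fixed polynomial $P$.

**Proof** Each $W_j$ is a monotone step function with at most $\ell+1$ jumps, which can be read in order from the table. One evaluation takes $O(\log\ell)$ steps.

To solve (2.5), take its terms in turn. For each term, make a binary search through its jumps, evaluating the whole equation at each trial point. After $O(n^2\log^2\ell)$ steps, the least minimizer of (2.4) lies in an interval in whose interior the left side of (2.5) is constant. It is then an end of that interval or is found by one division. □

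The polynomials in this paper have large degree, and we have not tried to reduce it. We also make no claim about the bit length of intermediate numbers. We do not know whether the term $\lambda/t$ can be avoided, or whether some rule for cutting, connecting and pivoting makes the A-forest iteration method itself polynomial.
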